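\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\W}[1]{\mathbf{W}_{\mathrm{#1}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Out}{\mathrm{Output}}

\title{Identity Attention Weights Suffice for Ordinary Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Zhao proved that Ordinary Least Squares (OLS) is a special case of the single-layer Linear Transformer. Their proof diagonalizes the empirical covariance matrix and builds the attention weights from the inverse square roots of its eigenvalues. Is this construction needed? We show that the query, key, value and feed-forward matrices can all be the identity. With a suitable output head, the theorem is then a single cancellation. The hypotheses and the architecture are unchanged, and the conclusion is stronger, since four of the five weights no longer depend on the data. We also determine all weights that represent OLS and recover the original configuration among them.
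\end{abstract}

\section{Introduction}
\label{sec: introduction}

Linear regression is a standard test case for understanding what a Transformer~\cite{vaswani} computes. When the Softmax is removed, one attention layer can carry out a step of gradient descent on a regression problem presented in its input~\cite{vonoswald}. For Gaussian data, training such a layer leads to a step preconditioned by a matrix related to the inverse population covariance~\cite{zhang, mahankali}.

Two works give exact representations of OLS on a fixed dataset. Goulet Coulombe~\cite{coulombe} wrote OLS predictions as linear attention in which the query--key product is the inverse Gram matrix and the values are the responses. Tan and Zhao~\cite{tanzhao} treated a self-attention model in which queries, keys and values all come from the design matrix, and proved that it too represents OLS. Their proof, the only one of this theorem that we know, has three stages: it whitens the design by a spectral decomposition, rewrites the coefficient vector in the whitened basis, and inserts the whitening identity to produce the three attention factors.

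Both constructions make the attention scores equal to the OLS projection matrix. The theorem, however, prescribes only the output. Attention with identity weights multiplies the design matrix on the right by its empirical covariance, and the output head can undo this multiplication. The tools behind this observation are elementary and familiar. Regrouping the attention product by associativity is the basis of linear attention~\cite{katharopoulos}; it is remarked in~\cite{coulombe} that linear attention layers return their input times a matrix; and fixing the hidden weights while solving for the readout is the principle of extreme learning machines~\cite{huang}. We use them to make two contributions.

\textbf{1. A one-line proof.} We prove the theorem of Tan and Zhao with no matrix factorization, no change of basis and no auxiliary lemma. All four square weight matrices are the identity.

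\textbf{2. All representing weights.} The same regrouping describes every configuration that represents OLS. It recovers the weights of~\cite{tanzhao} and explains why a matrix square root appears in them.

Section~\ref{sec: main theorem} contains the complete proof of the theorem. Section~\ref{sec: identity to ols}, on which that proof does not depend, gives the second contribution, and Section~\ref{sec: conclusion} concludes.

\section{Main Theorem: OLS from Identity Attention Weights}
\label{sec: main theorem}

\subsection{Theorem Statement}
\label{subsec: theorem statement}

Let $\X \in \mathbb{R}^{n \times k}$ have full column rank and let $\Y \in \mathbb{R}^{n \times 1}$. The matrix $\X^\T\X$ is invertible, because $\mathbf{w}^\T\X^\T\X\mathbf{w} = \|\X\mathbf{w}\|^2 > 0$ for $\mathbf{w} \neq \mathbf{0}$. The OLS coefficients and fitted values are
\begin{equation}
\bb = (\X^\T\X)^{-1}\X^\T\Y, \qquad \hat{\Y} = \X\bb.
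\end{equation}
The single-layer Linear Transformer of~\cite{tanzhao} has weights $\W{Q}, \W{K}, \W{V}, \W{FFN} \in \mathbb{R}^{k \times k}$, a head $\W{P} \in \mathbb{R}^{k \times 1}$, and the forward pass
\begin{equation}
\label{eq: forward}
\Out(\X) = \frac{1}{n} (\X\W{Q})(\X\W{K})^\T(\X\W{V})\,\W{FFN}\,\W{P}.
\end{equation}

\textbf{Theorem} (Tan and Zhao~\cite[Section 2.1]{tanzhao})\textbf{.} \emph{For every such $\X$ and $\Y$, there are weights $\W{Q}, \W{K}, \W{V}, \W{FFN}, \W{P}$ for which $\Out(\X) = \X(\X^\T\X)^{-1}\X^\T\Y$.}

\subsection{Theoretical Proof}
\label{subsec: theoretical proof}

Take $\W{Q} = \W{K} = \W{V} = \W{FFN} = \I$ and $\W{P} = n(\X^\T\X)^{-1}\bb$. Then
\begin{equation}
\label{eq: proof}
\Out(\X) = \underbrace{\frac{1}{n}\,\X\,(\X^\T\X)}_{\text{Linear Attention}} \cdot \underbrace{\vphantom{\frac{1}{n}} n\,(\X^\T\X)^{-1}\bb}_{\text{Head}} = \X\bb = \X(\X^\T\X)^{-1}\X^\T\Y. \qquad \blacksquare
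\end{equation}

\subsection{Comparison with Earlier Arguments}
\label{subsec: comparison}

\textbf{Steps removed.} Write $\Sigma_x = \frac{1}{n}\X^\T\X$. Table~\ref{tab: comparison} sets the two proofs side by side. None of the three stages of the original argument occurs in~\eqref{eq: proof}, and the only matrix that we invert is the one already inverted in the statement. In particular, rational data give rational weights. The identity of~\cite{coulombe} is also very short, but it uses $\Y$ itself as the value matrix. It therefore concerns a different model from~\eqref{eq: forward}, whose values must have the form $\X\W{V}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & Tan and Zhao~\cite{tanzhao} & Section~\ref{subsec: theoretical proof} \\
\midrule
Spectral theorem & $\Sigma_x = \mathbf{V}\boldsymbol{\Lambda}\mathbf{V}^\T$ & not used \\
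Square roots & $\Lm = \mathbf{V}\boldsymbol{\Lambda}^{-1/2}$, \ $\Lm\Lm^\T = \Sigma_x^{-1}$ & not used \\
Change of basis & $\bb = \Lm\mathbf{P}$ & not used \\
Whitening identity & $\frac{1}{n}\Lm^\T\X^\T\X\Lm = \I$ & not used \\
\midrule
$\W{Q} = \W{K} = \W{V}$ & $\Lm$ & $\I$ \\
$\W{FFN}$ & $\I$ & $\I$ \\
$\W{P}$ & $\mathbf{P} = \Lm^{-1}\bb$ & $\Sigma_x^{-1}\bb$ \\
Weights depending on the data & four & one \\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs and the weights they produce.}
\label{tab: comparison}
\end{table}

\textbf{Strength retained.} The original construction has features that the statement does not demand: the query, key and value matrices coincide, the feed-forward matrix is the identity, and $\Y$ enters only through the head, linearly. Our construction has all of them.

\textbf{Dependence on the data.} In both proofs the head stores the OLS coefficients, multiplied by an invertible matrix. No proof can avoid data-dependent weights. They must depend on $\Y$, because $\Y$ is not an input of~\eqref{eq: forward}. They must also depend on $\X$: with the weights fixed, replacing $\X$ by $2\X$ multiplies the output by $8$ but leaves $\hat{\Y}$ unchanged, so the same weights cannot serve both designs unless $\hat{\Y} = \mathbf{0}$.

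\section{From Identity Weights to the OLS-Transformer}
\label{sec: identity to ols}

Tan and Zhao call their configuration the \emph{OLS-Transformer}, and they go on to study its behavior on new inputs. This can also be obtained without a spectral decomposition. Merge the weights in the usual way (see, for example,~\cite{zhang, karbevski}) into $\mathbf{A} = \W{Q}\W{K}^\T$ and $\mathbf{v} = \W{V}\W{FFN}\W{P}$. On an input $\Z \in \mathbb{R}^{m \times k}$, with $\Sigma_z = \frac{1}{m}\Z^\T\Z$, the attention scores are $\frac{1}{m}\Z\mathbf{A}\Z^\T$ and associativity gives
\begin{equation}
\label{eq: regroup}
\Out(\Z) = \Z\,\mathbf{A}\,\Sigma_z\,\mathbf{v}.
\end{equation}

\textbf{1. All configurations.} Put $\mathbf{M} = \W{Q}\W{K}^\T\,\Sigma_x\,\W{V}\W{FFN}$. Then $\Out(\X) = \X\mathbf{M}\W{P}$, and since $\X$ has full column rank,
\begin{equation}
\label{eq: criterion}
\Out(\X) = \hat{\Y} \quad \Longleftrightarrow \quad \mathbf{M}\W{P} = \bb.
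\end{equation}
Every $\mathbf{b} \in \mathbb{R}^k$ occurs as $\bb$, namely for $\Y = \X\mathbf{b}$. Hence a choice of the four square weights admits a head for every response if and only if $\mathbf{M}$ is invertible, that is, if and only if \emph{all four are invertible}. The head is then unique and equals $\mathbf{M}^{-1}\bb$.

\textbf{2. The original weights.} Let $\Lm \in \mathbb{R}^{k \times k}$ satisfy $\Lm\Lm^\T = \Sigma_x^{-1}$. The matrix used in~\cite{tanzhao} is one example. Another is $\sqrt{n}\,\mathbf{R}^{-1}$, where $\X = \mathbf{U}\mathbf{R}$ is the Gram--Schmidt factorization, so that $\X^\T\X = \mathbf{R}^\T\mathbf{R}$. (The freedom in this factor is noted in~\cite{coulombe}.) With $\W{Q} = \W{K} = \W{V} = \Lm$ and $\W{FFN} = \I$ we have $\mathbf{M} = \Lm$, so the unique head is
\begin{equation}
\W{P} = \Lm^{-1}\bb = \Lm^{-1}\,\Lm\Lm^\T\,\frac{1}{n}\X^\T\Y = \frac{1}{n}\Lm^\T\X^\T\Y.
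\end{equation}
This is the vector $\mathbf{P}$ of~\cite{tanzhao}. The OLS-Transformer thus has $\mathbf{A} = \Sigma_x^{-1}$ and $\mathbf{v} = \bb$.

\textbf{3. The same function without a factorization.} By~\eqref{eq: regroup}, the configuration of Section~\ref{subsec: theoretical proof} returns $\Z\Sigma_z\Sigma_x^{-1}\bb$ on a new input, and the OLS-Transformer returns $\Z\Sigma_x^{-1}\Sigma_z\bb$. Both equal $\Z\bb$ when $\Sigma_z = \Sigma_x$, but they can differ when the two covariances do not commute. To match the OLS-Transformer everywhere, move the factor $\Sigma_x^{-1}$ from the head to the query:
\begin{equation}
\label{eq: untied}
\W{Q} = \Sigma_x^{-1}, \qquad \W{K} = \W{V} = \W{FFN} = \I, \qquad \W{P} = \bb.
\end{equation}
Up to normalization, this is the query--key product of~\cite{coulombe}. Again $\mathbf{A} = \Sigma_x^{-1}$ and $\mathbf{v} = \bb$, so~\eqref{eq: untied} has the same attention scores and the same output as the OLS-Transformer on \emph{every} input. In particular, its score matrix on $\X$ is the projection $\X(\X^\T\X)^{-1}\X^\T$, and it reproduces the distortion factor $\Sigma_x^{-1}\Sigma_z$ that Tan and Zhao interpret through slow and fast memory.

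\textbf{4. The origin of the square root.} Suppose one asks both for $\W{Q} = \W{K}$ and for the scores on $\X$ to be the OLS projection. Then
\begin{equation}
\frac{1}{n}\X\,\W{Q}\W{Q}^\T\,\X^\T = \frac{1}{n}\X\,\Sigma_x^{-1}\,\X^\T.
\end{equation}
Multiplying on the left by $(\X^\T\X)^{-1}\X^\T$ and on the right by its transpose gives $\W{Q}\W{Q}^\T = \Sigma_x^{-1}$. So the two requests together force a factorization of the inverse covariance. The theorem makes neither request, and either one alone can be met without a factorization: the first by Section~\ref{subsec: theoretical proof}, the second by~\eqref{eq: untied}.

\section{Conclusion}
\label{sec: conclusion}

The theorem of Tan and Zhao follows from the cancellation of $\X^\T\X$ against its inverse. With invertible weights, linear self-attention replaces the columns of a full-rank design by another basis of the same space. The OLS fit lies in that space, so a linear head reaches it. Any invertible attention weights therefore represent OLS exactly with the right head, and the identity is the simplest choice.

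\end{document}
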